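\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ei}{\mathcal{E}_{\mathrm{init}}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{samp}}}

\title[Gradient descent under mixing without strong convexity]
{Gradient Descent in Hilbert Spaces under $\phi$- and $\beta$-Mixing:
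Sharp Rates without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the last iterate of gradient descent for quadratic losses on a Hilbert space, with samples from a strictly stationary Markov chain. The bound of Roy and Saminger-Platz under $\phi$- and $\beta$-mixing requires every sample loss to be strongly convex. We prove a bound that contains their rate and needs no lower bound on the curvature, even on average. Under source and capacity conditions it gives rates for decreasing step sizes, and it determines the worst-case error for constant step sizes up to a constant factor. Dependence has two effects. It creates a drift that adds $\gamma^3T$ to the squared error after $T$ steps of size $\gamma$, and $\beta$-mixing also enlarges the effective dimension. We identify exactly when a constant step size is minimax optimal.
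\end{abstract}
\maketitle

\section{Introduction}
Consider a real separable Hilbert space $W$ and a strictly stationary Markov chain $(z_t)_{t\in\mathbb N}$ with marginal law $\rho$. Each state $z$ carries a convex quadratic loss $V_z$ on $W$, whose Hessian $A(z)$ is scaled to have norm at most one. We ask how fast the iterates
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\gamma_t\nabla V_{z_t}(w_t),\qquad 0<\gamma_t\le1,
\end{equation}
approach a minimizer $w^\star$ of the mean loss.

Roy and Saminger-Platz \cite{RS1}, extending work of Smale and Yao \cite{SY} on independent samples, assume that $A(z)\ge\alpha I$ for all $z$, where $\alpha>0$, and that the chain mixes exponentially fast. For $\gamma_t=t^{-\theta}$ with $\theta\in(\frac12,1)$, their main theorem bounds the squared sample error by $O(t^{-\theta}/\delta)$ with probability $1-\delta$. The curvature hypothesis excludes unregularized least squares in infinite dimension. There $A(z)$ has rank one and $\hat A=\int A\,d\rho$ is compact.

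We remove this hypothesis. Theorem~\ref{thm:main} bounds the error for arbitrary step sizes in terms of the spectrum of $\hat A$ and the mixing coefficients. In the setting of \cite{RS1} it gives the same rate for all $\theta\in(0,1)$ whenever $\sum\beta_n<\infty$, and it replaces $1/\delta$ by $\log^2(2/\delta)$ under exponential $\beta$-mixing.

Its main use is the case $\alpha=0$. Suppose that $w_1-w^\star$ lies in the range of $\hat A^r$ and that the effective dimension of $\hat A$ at level $\lambda$ is $O(\lambda^{-s})$, with $0<s<1$. We obtain polynomial rates for all the step sizes $t^{-\theta}$ above (Theorem~\ref{thm:decr}). For $T$ steps of constant size $\gamma\ge1/T$, we show that the worst-case squared error has the exact order
\begin{equation}\label{eq:three}
(\gamma T)^{-2r}+\gamma\,N\Big(\frac1{\gamma T}\Big)+\gamma^3T
\end{equation}
in probability, whenever the last two terms are polynomially small (Theorems~\ref{thm:const} and~\ref{thm:lower}). Here
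\[
N(\lambda)\asymp\begin{cases}
\lambda^{-s}&\text{under exponential $\phi$-mixing},\\
\lambda^{-s}\log(e/\lambda)&\text{under exponential $\beta$-mixing},\\
\lambda^{-s-(1-s)/k}&\text{if $\beta_n=O(n^{-k})$ with $k>1$}.
\end{cases}
\]
Thus the two mixing conditions, which give the same rate in \cite{RS1}, separate once strong convexity is dropped. If $s_*$ is the power of $1/\lambda$ in $N$, a constant step size can attain the minimax rate if and only if $r+s_*\ge\frac12$. The obstruction is the last term of \eqref{eq:three}, which already occurs for a one-dependent chain with four states.

Much is known about Markovian stochastic approximation when the mean dynamics contract at a fixed rate. Mou \emph{et al.} \cite{MPWB} and Durmus \emph{et al.} \cite{DMNS} treat linear recursions in finite dimension. Kar \emph{et al.} \cite{Kar} prove high-probability bounds under a Polyak--{\L}ojasiewicz inequality, and Sarkar \emph{et al.} \cite{SCA} obtain the optimal linear dependence on the mixing time there, up to logarithms. These bounds degenerate as the contraction rate tends to zero, and we do not claim to improve them where they apply. That Markov samples bias constant-step iterations is known from Nagaraj \emph{et al.} \cite{Nag} and Huo \emph{et al.} \cite{HCX}. The term $\gamma^3T$ is the worst-case size of this effect in the absence of curvature.

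In reproducing kernel Hilbert spaces, Smale and Zhou \cite{SZ} and Roy and Saminger-Platz \cite{RS2} analyze online learning from Markov samples. They restore strong convexity by regularization, and their bounds do not use the capacity. For independent samples, the unregularized iteration was studied by Ying and Pontil \cite{YP}, Guo and Shi \cite{GS}, and Guo, Guo and Shi \cite{GGS}. The last paper attains the minimax rate $T^{-2r/(2r+1+s)}$ of \cite{BM} with a constant step size. Capacity-dependent bounds for dependent samples are available for batch methods; see Blanchard and Zadorozhnyi \cite{BZ} and Sun and Lin \cite{SL}. The latter already combine a covariance inequality with the effective dimension. To our knowledge, no sharp capacity-dependent rate was known for the unregularized iteration \eqref{eq:sgd} under either mixing condition.

Our proof compares the iterates with the mean dynamics, as in \cite{YP,GS}. The difficulty is that the resulting noise depends on the iterates, which are no longer bounded a priori. We prove a maximal inequality for this noise by combining two known ideas: deriving such inequalities from a projected gradient recursion (Rakhlin and Sridharan \cite{RaS}), and telescoping a covariance over all past lags (Rio \cite{Rio}). A restarting argument in the manner of Hoffmann-J{\o}rgensen \cite{HJ} then makes the failure probability small enough to keep the whole trajectory bounded.

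Section~\ref{sec:mix} introduces the mixing coefficients. Section~\ref{sec:main} proves the general bound, Section~\ref{sec:rates} derives the learning rates, and Section~\ref{sec:lower} gives the matching lower bounds. Appendix~\ref{app} contains two elementary inequalities.

\section{Measures of dependence}\label{sec:mix}
The state space $Z$ is standard Borel, and $P$ denotes the transition kernel. For a stationary Markov chain the usual mixing coefficients take the following form; see \cite{Br,RS1}.

\begin{definition}
For $n\ge1$ let $\Delta_n(z)=\sup_B|P^n(z,B)-\rho(B)|$ and
\[
\beta_n=\int\Delta_n\,d\rho,\qquad \phi_n=\esssup_{z}\Delta_n(z).
\]
We set $\beta_0=\phi_0=1$. Both sequences are nonincreasing, and $\beta_n\le\phi_n$.
\end{definition}

Let the chain be Markov with respect to a filtration $(\cF_l)$. For $l<j$ and a bounded $\cF_l\otimes\mathcal B(Z)$-measurable random function $H$ on $Z$, put
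\[
J_{l,j}(H)=\frac12\,\E\int H(z)\,\big|P^{j-l}(z_l,\cdot)-\rho\big|(dz).
\]
The next lemma restates the classical covariance inequalities in the form we need.

\begin{lemma}\label{lem:dec}
With $n=j-l$, the following hold.
\begin{enumerate}[(a)]
\item $|\E H(z_j)-\E\int H\,d\rho|\le2J_{l,j}(|H|)$.
\item $J_{l,j}(1)=\beta_n$, and $J_{l,j}(H)\le\frac12\E H(z_j)+\frac12\E\int H\,d\rho$ if $H\ge0$.
\item If $f$ is nonrandom, $0\le f\le p$ and $\int f^2d\rho\le h$, then
\[
J_{l,j}(f)\le\min\{\sqrt{\beta_nh},\,\beta_np\},\qquad
J_{l,j}\big(f(z_l)f\big)\le\min\{\sqrt{\phi_n}\,h,\,\beta_np^2\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by conditioning on $\cF_l$. The measure $|P^n(z_l,\cdot)-\rho|$ has mass $2\Delta_n(z_l)$ and is at most $P^n(z_l,\cdot)+\rho$, which gives (b). In particular $J_{l,j}(f^2)\le h$. Also $J_{l,j}(f(z_l)^2)=\E[f(z_l)^2\Delta_n(z_l)]\le\phi_nh$. Now (c) follows from the Cauchy--Schwarz inequality and from $f\le p$.
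\end{proof}

\subsection{Example}\label{sec:ex}
Chains that repeat an observation are a standard source of lower bounds \cite{Nag,SCA}. We will use one in which repetitions are rare. Fix $d,m\in\mathbb N$, $q\in(0,\frac14]$ and $w^\star\in(-1,1)^d$. The states are $0$ and the triples $(i,y,a)$ with $1\le i\le d$, $y=\pm1$ and $1\le a\le m$.

A \emph{draw} produces $0$ with probability $1-q/m$, and $(i,y,1)$ with probability $\frac{q}{md}\cdot\frac{1+yw_i^\star}{2}$. From $(i,y,a)$ with $a<m$ the chain moves to $(i,y,a+1)$. From $0$ and from $(i,y,m)$ it makes a new independent draw. We call $(i,y,1),\dots,(i,y,m)$ a \emph{run} of type $i$ with label $y$.

With $Q=1-q/m+q\in[1,2]$, the stationary law is
\[
\rho(0)=\frac{1-q/m}{Q}\ge1-q,\qquad \rho(i,y,a)=\frac{q}{mdQ}\cdot\frac{1+yw_i^\star}2 .
\]
Any $m$ transitions include between one and $m$ draws, so $P^m(z,\{0\})\ge1-q$ for all $z$. Hence $P^m$ contracts total variation distance by the factor $q$. The $\rho$-average of the distance between the point mass at $z$ and $\rho$ is at most $2q$. Therefore
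\begin{equation}\label{eq:runs}
\beta_n\le2q^{1+\lfloor n/m\rfloor},\qquad n\ge1 .
\end{equation}
For $m=1$ the samples are independent.

\section{Markov chain gradient descent without strong convexity}\label{sec:main}
Let $\nabla V_z(w)=A(z)w+B(z)$, where $A(z)$ is self-adjoint and $A,B$ are strongly measurable. The starting point $w_1$ is deterministic. We exclude the trivial case $\hat A=0$.

\begin{assumption}\label{A1}
$0\le A(z)\le I$ for all $z\in Z$.
\end{assumption}

\begin{assumption}\label{A2}
The function $Y(z)=\nabla V_z(w^\star)$ satisfies $\int Y\,d\rho=0$, and for some $M>0$,
\[
\langle Y(z),w\rangle^2\le M^2\langle A(z)w,w\rangle\qquad(z\in Z,\ w\in W).
\]
\end{assumption}

A smoothness constant $\eta\neq1$ is handled by dividing the losses by $\eta$ and multiplying the steps by $\eta$. The assumptions imply $\|Y(z)\|\le M$. The hypotheses of \cite{RS1}, namely $\alpha I\le A(z)\le I$ and centered noise with $\|Y(z)\|\le\sigma$, imply them with $M=\sigma/\sqrt\alpha$. They also hold for the least squares loss
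\begin{equation}\label{eq:ls}
V_z(w)=\tfrac12(\langle w,x\rangle-y)^2,\qquad \|x\|\le1,\quad|\langle w^\star,x\rangle-y|\le M,
\end{equation}
where $(x,y)$ is a function of $z$ and $w^\star$ minimizes the mean loss. This includes kernel regression.

Fix $t\in\mathbb N$. For $0\le j\le t$ define
\[
\Pi_j=\Pi_j^t=\prod_{i=j+1}^t(I-\gamma_i\hat A),\qquad p_j=\|\Pi_j\|,
\]
\[
h_j=\min\{p_j^2,\tr(\hat A\Pi_j^2)\},\qquad \ell_j=\|\hat A\Pi_j^2\|\le h_j .
\]
The trace may be infinite. Call a pair $l<j$ \emph{near} if $\gamma_l+\dots+\gamma_{j-1}\le1$, and \emph{far} otherwise. Put $h_{l,j}=\ell_j$ for near pairs and $h_{l,j}=h_j$ for far pairs. Our bounds involve a variance term and a drift term:
\begin{align*}
\cV_t&=\sum_{1\le l\le j\le t}\gamma_l\gamma_jc_{l,j},&
c_{l,j}&=\min\{\sqrt{\phi_{j-l}}\,h_j,\ \beta_{j-l}p_j^2\},\\
\cD_t&=\sum_{1\le l<j\le t}\gamma_l\gamma_jd_{l,j},&
d_{l,j}&=\min\{\sqrt{\beta_{j-l}h_{l,j}},\ \beta_{j-l}p_j\}.
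\end{align*}
For independent samples $\cD_t=0$ and $\cV_t=\sum_j\gamma_j^2h_j$.

We first study a bounded auxiliary process, which is used only in the analysis. Let $R\ge M$, let $\pi_R$ be the projection onto the ball of radius $R$ about $0$, and set
\[
u_{j+1}=\pi_R\big(u_j-\gamma_j(A(z_j)u_j+Y(z_j))\big),\qquad\|u_1\|\le R .
\]
We allow $u_1$ to be random and dependent on $z_1$, provided that the chain is Markov with respect to $\cF_j=\sigma(u_1,z_1,\dots,z_j)$. Define
\[
\zeta_j(z)=\frac{(A(z)-\hat A)u_j+Y(z)}{4R},\qquad
S_j=S_j^t=\sum_{i=1}^j\gamma_i\Pi_i^t\zeta_i(z_i).
\]
The main theorem rests on two propositions about these sums.

\begin{proposition}\label{prop:max}
Under Assumptions~\ref{A1} and~\ref{A2}, for every $a>0$,
\begin{equation}\label{eq:max}
\E\Big(\max_{j\le t}\|S_j\|-a\Big)_+\le\frac{4\cV_t}{a}+2\cD_t .
\end{equation}
Consequently, for $\delta\in(0,1)$,
\begin{equation}\label{eq:maxtail}
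\PP\Big(\max_{j\le t}\|S_j\|>4\sqrt{\cV_t/\delta}+2\cD_t/\delta\Big)\le\delta .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: size of the noise.}
Define the seminorms $|w|_z=\langle\frac12(A(z)+\hat A)w,w\rangle^{1/2}$. Then $\|A(z)^{1/2}w\|+\|\hat A^{1/2}w\|\le2|w|_z$. Since $\|u_l\|\le R$, $M\le R$ and $\|u_{l+1}-u_l\|\le2R\gamma_l$, the assumptions give
\begin{equation}\label{eq:zeta}
\int\zeta_l\,d\rho=0,\qquad|\langle\zeta_l(z),w\rangle|\le|w|_z,\qquad
|\langle\zeta_{l+1}(z)-\zeta_l(z),w\rangle|\le\gamma_l|w|_z .
\end{equation}
Let $F_j(z)=\sup_{\|w\|\le1}|\Pi_jw|_z$. Then $\|\Pi_j\zeta_l(z)\|\le F_j(z)\le p_j$. For $l\le j$ we have $F_l\le F_j$, because $\Pi_l$ is $\Pi_j$ times a contraction. Bounding the norm of a positive operator by its trace gives $\int F_j^2d\rho\le h_j$. Finally,
\begin{equation}\label{eq:ell}
\int|\Pi_jw|_z^2\,\rho(dz)=\langle\hat A\Pi_j^2w,w\rangle\le\ell_j\|w\|^2 .
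\end{equation}

\emph{Step 2: projected sums.}
Let $\bar S_0=0$ and $\bar S_j=\pi_a(\bar S_{j-1}+\gamma_j\Pi_j\zeta_j(z_j))$, and let $\chi_j$ be the distance by which this projection moves its argument. Then
\[
\max_{j\le t}\|S_j\|\le a+\sum_{j\le t}\chi_j,\qquad\|\bar S_j-\bar S_{j-1}\|\le\gamma_jF_j(z_j).
\]
If $\chi_j>0$, the argument of the projection has norm $a+\chi_j$. So in all cases
\[
\|\bar S_j\|^2+2a\chi_j\le\|\bar S_{j-1}+\gamma_j\Pi_j\zeta_j(z_j)\|^2 .
\]
Expanding the square and summing over $j$ yields
\begin{equation}\label{eq:energy}
2a\sum_j\E\chi_j\le\sum_j\Big(2\gamma_j\E\langle\bar S_{j-1},\Pi_j\zeta_j(z_j)\rangle+\gamma_j^2h_j\Big).
\end{equation}

\emph{Step 3: telescoping over the past.}
Fix $j$ and put $\omega_j=\sum_{l<j}\gamma_lc_{l,j}$. For $0\le l<j$ let
\[
H_l(z)=\langle\bar S_l,\Pi_j\zeta_{l+1}(z)\rangle,\qquad X_l(z)=|\Pi_j\bar S_l|_z .
\]
Both vanish for $l=0$ and are $\cF_l$-measurable for $l\ge1$. By \eqref{eq:zeta}, each $H_l$ has $\rho$-mean zero, and
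\begin{align*}
|H_l-H_{l-1}|&\le|\langle\bar S_l-\bar S_{l-1},\Pi_j\zeta_{l+1}\rangle|
+|\langle\Pi_j\bar S_{l-1},\zeta_{l+1}-\zeta_l\rangle|\\
&\le\gamma_lF_j(z_l)F_j+\gamma_lX_{l-1}.
\end{align*}
Applying Lemma~\ref{lem:dec}(a),(c) to each difference gives
\begin{equation}\label{eq:tele}
|\E H_{j-1}(z_j)|\le2\omega_j+2\sum_{l<j}\gamma_lJ_{l,j}(X_{l-1}).
\end{equation}
Since $X_{l-1}\le aF_j$, Lemma~\ref{lem:dec}(c) also gives
\begin{equation}\label{eq:crude}
J_{l,j}(X_{l-1})\le a\min\{\sqrt{\beta_{j-l}h_j},\ \beta_{j-l}p_j\}.
\end{equation}

\emph{Step 4: replacing the trace by the norm.}
For $b>0$ let $G_i=(X_i-b)_+$. Then $G_0=0$ and $|G_i-G_{i-1}|\le\gamma_iF_j(z_i)F_j$. A second telescoping shows that
\[
\E G_{l-1}(z_j)\le\E\int G_{l-1}\,d\rho+2\omega_j .
\]
By \eqref{eq:ell} and $(x-b)_+\le x^2/(4b)$, the integral is at most $a^2\ell_j/(4b)$. As $X_{l-1}\le b+G_{l-1}$, Lemma~\ref{lem:dec}(b) gives
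\begin{equation}\label{eq:fine}
J_{l,j}(X_{l-1})\le\inf_{b>0}\Big(b\beta_{j-l}+\frac{a^2\ell_j}{4b}\Big)+\omega_j
=a\sqrt{\beta_{j-l}\ell_j}+\omega_j .
\end{equation}
By \eqref{eq:crude} and \eqref{eq:fine}, $J_{l,j}(X_{l-1})$ is at most $ad_{l,j}$ for far pairs and at most $ad_{l,j}+\omega_j$ for near pairs. The $\gamma_l$ with $(l,j)$ near sum to at most one. Hence the right side of \eqref{eq:tele} is at most $4\omega_j+2a\sum_{l<j}\gamma_ld_{l,j}$.

Since $c_{j,j}=h_j$, the right side of \eqref{eq:energy} is therefore at most $8\cV_t+4a\cD_t$. This proves \eqref{eq:max}. Markov's inequality with $a=2\sqrt{\cV_t/\delta}$ gives \eqref{eq:maxtail}.
\end{proof}

For $m\in\mathbb N$, let $\mathcal G_{m,t}$ be the event that $\Delta_m(z_i)\le\frac14$ for every positive multiple $i\le t$ of $m$. These events decrease in $t$, and Markov's inequality gives
\begin{equation}\label{eq:good}
\PP(\mathcal G_{m,t}^c)\le4t\beta_m/m .
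\end{equation}

\begin{proposition}\label{prop:amp}
Let $\Lambda=8\sqrt{\cV_t}+8\cD_t+2m\max_{1\le j\le t}\gamma_jp_j$. Under Assumptions~\ref{A1} and~\ref{A2}, for every integer $n\ge0$,
\[
\PP\Big(\mathcal G_{m,t}\cap\Big\{\max_{j\le t}\|S_j\|>n\Lambda\Big\}\Big)\le2^{-n}.
\]
\end{proposition}

\begin{proof}
Write $a=8\sqrt{\cV_t}+8\cD_t$. The pairs $(u_j,z_j)$ form a Markov process. Let $f_i(u,z)$ be the probability that $\max_{i\le j\le t}\|S_j-S_{i-1}\|>a$ when this process is started from $(u,z)$ at time $i$.

Apply \eqref{eq:maxtail} with $\delta=\frac14$ to the steps $\gamma_i,\dots,\gamma_t$. Their variance and drift terms are subsums of $\cV_t$ and $\cD_t$. Thus $\int f_i\,d\mu\le\frac14$ for every law $\mu$ of $(u,z)$ with $\|u\|\le R$ and second marginal $\rho$. If the second marginal of $\mu$ is only within $\frac14$ of $\rho$ in total variation, then
\begin{equation}\label{eq:half}
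\int f_i\,d\mu\le\tfrac12 .
\end{equation}
Indeed, keeping a version of the conditional law of $u$ given $z$ and replacing the marginal by $\rho$ changes the integral by at most $\frac14$.

For $n\ge1$ let $\tau_n$ be the first $j\le t$ with $\|S_j\|>n\Lambda$, or $\infty$ if there is none. Let $E_n$ be the event that $\tau_n\le t$ and that $\Delta_m(z_i)\le\frac14$ for all multiples $i<\tau_n$ of $m$. It contains the event in the statement, and $\PP(E_1)\le\frac14$.

On $E_n$, let $\iota$ be the least multiple of $m$ with $\iota\ge\tau_n$. The increments of $S_j$ have norm at most $\gamma_jp_j$, so $\|S_j\|\le(n+1)\Lambda-a$ for all $j\le\min\{t,\iota+m-1\}$. Hence on $E_{n+1}\subset E_n$ we have
\[
\iota+m\le\tau_{n+1}\le t,\qquad\Delta_m(z_\iota)\le\tfrac14,\qquad\|S_{\tau_{n+1}}-S_{\iota+m-1}\|>a .
\]
Condition on $\cF_\iota$ and apply \eqref{eq:half} to the conditional law of $(u_{\iota+m},z_{\iota+m})$, whose second marginal is $P^m(z_\iota,\cdot)$. This gives $\PP(E_{n+1})\le\frac12\PP(E_n)$.
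\end{proof}

We can now state the general bound. Write $e_j=w_j-w^\star$.

\begin{theorem}\label{thm:main}
Let $(z_t)$ be a strictly stationary Markov chain, let Assumptions~\ref{A1} and~\ref{A2} hold, and let $w_t$ be given by \eqref{eq:sgd}. Take $R\ge\max\{M,\|e_1\|\}$ and put $\epsilon_R=\PP(\max_{j\le t}\|e_j\|>R)$. Then
\[
\|w_{t+1}-w^\star\|\le\Ei(t+1)+\Es(t+1),\qquad\Ei(t+1)=\|\Pi_0^te_1\|,
\]
where the following hold for all $\delta\in(0,1)$ and $m\in\mathbb N$.
\begin{enumerate}[(i)]
\item With probability at least $1-\delta-\epsilon_R$,
\[
\Es(t+1)\le16R\sqrt{\cV_t/\delta}+8R\,\cD_t/\delta .
\]
\item With probability at least $1-\delta-\epsilon_R-4t\beta_m/m$,
\[
\Es(t+1)\le8R\,\lceil\log_2(1/\delta)\rceil\Big(4\sqrt{\cV_t}+4\cD_t+m\max_{1\le j\le t}\gamma_jp_j\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\Es(t+1)=\|e_{t+1}-\Pi_0^te_1\|$ and take $u_1=e_1$. Suppose that $\max_{j\le t}\|e_j\|\le R$. Then for all $j\le t$ we have $u_j=e_j$ and
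\begin{equation}\label{eq:rec}
e_{j+1}=(I-\gamma_j\hat A)e_j-4R\gamma_j\zeta_j(z_j).
\end{equation}
Iterating,
\begin{equation}\label{eq:duh}
e_{t+1}=\Pi_0^te_1-4RS_t^t .
\end{equation}
Part (i) now follows from \eqref{eq:maxtail}, and part (ii) from Proposition~\ref{prop:amp} and \eqref{eq:good}.
\end{proof}

The exit probability $\epsilon_R$ is controlled without any curvature in Section~\ref{sec:rates}. In the strongly convex case it vanishes for a suitable $R$, and we recover the result of \cite{RS1} in the following form.

\begin{corollary}\label{cor:sc}
Suppose that $\alpha I\le A(z)\le I$, $\|Y(z)\|\le\sigma$ and $\int Y\,d\rho=0$, with $\alpha,\sigma>0$. Let $\gamma_t=t^{-\theta}$ with $\theta\in(0,1)$, and let $\tau=\sum_{n\ge0}\beta_n<\infty$. For each $t$, with probability at least $1-\delta$,
\[
\|w_t-w^\star\|\le e^{\frac{\alpha}{1-\theta}(1-t^{1-\theta})}\|w_1-w^\star\|+C\sigma\,t^{-\theta/2}\sqrt{\tau/\delta},
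\]
where $C$ depends only on $\alpha$ and $\theta$. If $\beta_n$ decays exponentially, $\sqrt{\tau/\delta}$ may be replaced by $\log(2/\delta)$, and $C$ then depends also on the mixing constants.
\end{corollary}

\begin{proof}
Step $j$ contracts distances by the factor $1-\alpha\gamma_j$. Comparing with the trajectory started at $w^\star$ gives the first term and reduces the proof to $w_1=w^\star$. Then $\|e_j\|\le R:=\sigma/\alpha$ for all $j$ by induction, so $\epsilon_R=0$ and $\Es\le R$.

We have $p_j\le\prod_{i=j+1}^t(1-\alpha\gamma_i)$. Hence $\sum_j\gamma_jp_j\le1/\alpha$, and $p_j\le\exp(-\alpha t^{1-\theta}/2)$ for $j\le t/2$. Using Lemma~\ref{lem:sums}(a) and splitting at $t/2$,
\begin{equation}\label{eq:sc}
\max\{\cV_t,\cD_t\}\le\frac{\tau}{1-\theta}\sum_j\gamma_j^2p_j\le C\tau t^{-\theta},\qquad\max_j\gamma_jp_j\le Ct^{-\theta}.
\end{equation}
Theorem~\ref{thm:main}(i) gives $\Es\le CR\min\{1,x+x^2\}\le2CRx$ with $x=\sqrt{\tau t^{-\theta}/\delta}$. Under exponential mixing, use part (ii) with $\delta/2$ in place of $\delta$ and $m=\lceil C\log(2t/\delta)\rceil$. This gives the same inequality with $x=t^{-\theta/2}\log(2/\delta)$.
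\end{proof}

\begin{remark}
For $\theta=1$ and $\alpha<\frac12$ we have $p_j\le(\frac{j+1}{t+1})^\alpha$. Lemma~\ref{lem:sums}(a) then gives $\cV_t=O(t^{-2\alpha})$ and $\cD_t=O(t^{-\alpha})$. So the error is $O(t^{-\alpha})$ in probability, as for independent samples, which improves the rate $O(t^{-\alpha/2})$ in \cite{RS1}.
\end{remark}

\begin{remark}
The initial error in \cite{RS1} is stated with $2\alpha$ in the exponent. The example $A(z)=\alpha I$, $Y=0$ with $\alpha<1$ shows that this must be $\alpha$. The proof there also replaces random operator products inside an inner product by bounds on their norms, which is not valid in general. We use neither step.
\end{remark}

\section{Learning rates under exponential and polynomial decay of the mixing coefficients}\label{sec:rates}
Assumptions~\ref{A1} and~\ref{A2} are in force throughout this section, together with the next two.

\begin{assumption}\label{A3}
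For some $D\ge1$, $c_0>0$ and $k>1$, one of the following holds for all $n\ge1$:
\[
\text{(M1)}\ \ \phi_n\le De^{-c_0(n-1)},\qquad
\text{(M2)}\ \ \beta_n\le De^{-c_0(n-1)},\qquad
\text{(M3)}\ \ \beta_n\le Dn^{-k}.
\]
\end{assumption}

\begin{assumption}\label{A4}
For some $s\in(0,1)$ we have $\tr(\hat A(\hat A+\lambda I)^{-1})\le K\lambda^{-s}$ for all $\lambda\in(0,1]$. We also allow $s=1$, in which case nothing is assumed.
\end{assumption}

The theorems also use the \emph{source condition}
\begin{equation}\label{eq:source}
w_1-w^\star=\hat A^rg,\qquad r>0,\quad\|g\|\le1 .
\end{equation}
For $\lambda\in(0,1]$ put
\[
N(\lambda)=\lambda^{-s}L(\lambda),\qquad
L(\lambda)=\begin{cases}1&\text{under (M1)},\\ \log(e/\lambda^{1-s})&\text{under (M2)},\\ \lambda^{-(1-s)/k}&\text{under (M3)}.\end{cases}
\]
Under (M1) and (M2) let $s_*=s$ and $k_*=2$. Under (M3) let $s_*=s+(1-s)/k$ and $k_*=k$; note that then $1/k<s_*\le1$. The constants $C,c$, and those implied by $\lesssim$ and $\asymp$, may depend on the parameters in the hypotheses. They never depend on $W$, $t$, $T$, $\gamma$, $\delta$ or $R$. Finally, let
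\[
\Gamma_t=\sum_{j\le t}\gamma_j,\qquad\Sigma_t=\sum_{j\le t}\gamma_j^2,\qquad\lambda_t=\frac1{1+\Gamma_t},\qquad
v_t=\lambda_tN(\lambda_t)\Sigma_t+\lambda_t\Sigma_t^2 .
\]

\begin{proposition}\label{prop:VD}
Let $\gamma_1\ge\dots\ge\gamma_t$. Suppose that, for a constant $C_0$,
\[
\Gamma_j\le C_0j\gamma_j\quad(j\le t),\qquad\sum_{j\le t}\gamma_j^{1+k_*}\le C_0,\qquad v_t\le C_0 .
\]
Then $\sqrt{\cV_t}+\cD_t\lesssim\sqrt{v_t}$.
\end{proposition}

\begin{proof}
Let $\mu_j=1/(1+\Gamma_t-\Gamma_j)\in[\lambda_t,1]$. For $x\in[0,1]$,
\[
x\prod_{i=j+1}^t(1-\gamma_ix)^2\le\frac{x}{1+(\Gamma_t-\Gamma_j)x}\le\frac{2\mu_jx}{\mu_j+x}.
\]
Hence $\ell_j\le2\mu_j$ and $h_j\lesssim\mu_j^{1-s}$. For $s=1$ the latter is just $h_j\le1$.

\emph{The variance.} Under (M1) put $\psi_n=\sqrt{\phi_n}$ and $f_j(n)=\psi_nh_j$. Otherwise put $\psi_n=\beta_n$ and $f_j(n)=\min\{h_j,\beta_n\}$. In each case
\[
c_{l,j}\le f_j(j-l),\qquad d_{l,j}^2\le\psi_{j-l}f_j(j-l),\qquad
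\sum_{n\ge0}f_j(n)\lesssim\mu_j^{1-s}L(\mu_j).
\]
Under (M2) and (M3), the last bound follows by splitting the sum where the mixing bound falls below $\mu_j^{1-s}$. Since $L(\mu_j)\le L(\lambda_t)$, Lemma~\ref{lem:sums} gives
\[
\cV_t\le\sum_{l\le j}\gamma_l\gamma_jf_j(j-l)\lesssim L(\lambda_t)\sum_j\gamma_j^2\mu_j^{1-s}\lesssim\lambda_tN(\lambda_t)\Sigma_t\le v_t .
\]

\emph{Far pairs.} Let $n=j-l$. Lemma~\ref{lem:sums}(a), applied to the indicator of $[0,n]$, gives $\gamma_l+\dots+\gamma_j\le C_0(n+1)\gamma_j$. So a far pair has $n+1>1/(C_0\gamma_j)$, and therefore $\psi_n\lesssim\min\{\gamma_j^{k_*},(n+1)^{-k_*}\}$. This minimum has sum $O(\gamma_j^{k_*-1})$ over $n\ge0$. By Lemma~\ref{lem:sums}(a) again,
\[
\sum_{(l,j)\text{ far}}\gamma_l\gamma_j\psi_{j-l}\lesssim\sum_j\gamma_j^{1+k_*}\lesssim1 .
\]
By the Cauchy--Schwarz inequality, far pairs contribute $O(\sqrt{v_t})$ to $\cD_t$.

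\emph{Near pairs.} Let $b=\min\{\frac12,1-s_*\}$. For a near pair,
$d_{l,j}\le\min\{\sqrt{\beta_n\ell_j},\beta_n\}\le\beta_n^{1-b}\ell_j^b$.
The series $\sum\beta_n^{1-b}$ converges; under (M3) this is because $ks_*>1$. By Lemma~\ref{lem:sums}, near pairs contribute at most a constant times
\[
\lambda_t^b\Sigma_t\le\lambda_t^{1/2}\Sigma_t+\lambda_tN(\lambda_t)\Sigma_t\le\sqrt{v_t}+v_t\lesssim\sqrt{v_t}.\qedhere
\]
\end{proof}

Next we consider $T$ steps of comparable size. Fix $\varepsilon>0$ and suppose that
\begin{equation}\label{eq:cond}
\frac1T\le\gamma\le1,\qquad v:=\gamma N\Big(\frac1{\gamma T}\Big)+\gamma^3T\le T^{-\varepsilon}.
\end{equation}
We write $\delta_T$ for a quantity of the form $C\exp(-T^c)$ under (M1) or (M2), and of the form $CT^{-c}$ under (M3), with $c>0$.

\begin{proposition}\label{prop:block}
Assume \eqref{eq:cond} and let $\gamma\ge\gamma_1\ge\dots\ge\gamma_T\ge\gamma/2$. For every $R\ge M$, every admissible $u_1$ and every $\delta\in(0,1)$,
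\[
\PP\big(\|S_T^T\|>C\sqrt v\log(2/\delta)\big)\le\delta+\delta_T,\qquad
\PP\Big(\max_{t\le T}\|S_t^t\|>T^{-\varepsilon/4}\Big)\le\delta_T .
\]
\end{proposition}

\begin{proof}
For $t\le T$ we have $\Sigma_t\le\gamma/\lambda_t$ and $\lambda_t\ge1/(2\gamma T)$, so $v_t\lesssim v\le1$. Also $\Gamma_j\le2j\gamma_j$ and $\gamma^3T\le1$. Under (M3),
\begin{equation}\label{eq:gk}
\gamma^{1+k}T=\big(\gamma(\gamma T)^{1/k}\big)^k\le v^k\le1 .
\end{equation}
Thus Proposition~\ref{prop:VD} gives $\sqrt{\cV_t}+\cD_t\lesssim\sqrt v$ for all $t\le T$.

Take $m=\lceil\sqrt v/\gamma\rceil$. Since $\gamma\le v$, we have $m\ge T^{\varepsilon/2}$ and $m\gamma\le2\sqrt v$. Proposition~\ref{prop:amp} yields
\[
\PP\big(\mathcal G_{m,T}\cap\{\|S_t^t\|>C_1n\sqrt v\}\big)\le2^{-n}\qquad(t\le T,\ n\ge0)
\]
for a constant $C_1$. By \eqref{eq:good}, $\PP(\mathcal G_{m,T}^c)\le\delta_T$. Under exponential mixing this follows from $m\ge T^{\varepsilon/2}$. Under (M3) it follows from \eqref{eq:gk}, because
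\[
T\beta_m/m\le DT\gamma^{k+1}v^{-(k+1)/2}\le Dv^{(k-1)/2}.
\]
For the first claim take $n=\lceil\log_2(1/\delta)\rceil$. For the second take $n=\lfloor T^{\varepsilon/4}/C_1\rfloor$ and sum over $t\le T$, counting the event $\mathcal G_{m,T}^c$ only once.
\end{proof}

\begin{theorem}\label{thm:const}
Assume \eqref{eq:source}, and let $\gamma_1=\dots=\gamma_T=\gamma$ satisfy \eqref{eq:cond}. With probability at least $1-\delta-\delta_T$,
\[
\|w_{T+1}-w^\star\|^2\lesssim(\gamma T)^{-2r}+\Big(\gamma N\Big(\frac1{\gamma T}\Big)+\gamma^3T\Big)\log^2\frac2\delta .
\]
\end{theorem}

\begin{proof}
After enlarging the constant in $\delta_T$, we may assume $T^{-\varepsilon/4}\le\frac18$. Take $R=2\max\{1,M\}$ and $u_1=e_1$, and note that $\|e_1\|\le1$. Work on the event $\max_{t\le T}\|S_t^t\|\le\frac18$. If $\|e_j\|\le R$ for all $j\le t$, then \eqref{eq:duh} gives $\|e_{t+1}\|\le1+R/2\le R$. By induction, \eqref{eq:duh} holds at $t=T$. Moreover,
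\[
\|\Pi_0^Te_1\|\le\sup_{x\ge0}x^re^{-\gamma Tx}\lesssim(\gamma T)^{-r}.
\]
The two bounds of Proposition~\ref{prop:block} finish the proof.
\end{proof}

For $s<1$, let $\lambda_*\in(0,1]$ solve $T\lambda^{2r+1}=N(\lambda)$, and set
\begin{equation}\label{eq:RT}
\mathcal R_T=\lambda_*^{2r}\asymp\begin{cases}
T^{-\frac{2r}{2r+1+s}}&\text{under (M1)},\\[3pt]
(T/\log T)^{-\frac{2r}{2r+1+s}}&\text{under (M2)},\\[3pt]
T^{-\frac{2r}{2r+1+s+(1-s)/k}}&\text{under (M3)}.
\end{cases}
\end{equation}

\begin{corollary}\label{cor:tuned}
Assume \eqref{eq:source} and $s<1$. If $r+s_*\ge\frac12$, the constant step $\gamma=1/(T\lambda_*)$ gives $\|w_{T+1}-w^\star\|^2=O(\mathcal R_T)$ in probability. If $r+s_*<\frac12$, the step $\gamma=T^{-(2r+1)/(2r+3)}$ gives $O(T^{-4r/(2r+3)})$.
\end{corollary}

\begin{proof}
Put $\lambda=1/(\gamma T)$. In the first case $\gamma N(\lambda)=\lambda^{2r}$ and $\gamma^3T=\gamma^2/\lambda\le\lambda^{4r+2s_*-1}\le\lambda^{2r}$. In the second case $\gamma=\lambda^{r+1/2}$, so $\gamma^3T=\lambda^{2r}$ and $\gamma N(\lambda)\lesssim\lambda^{2r}$. In both cases \eqref{eq:cond} holds for some $\varepsilon>0$ and all large $T$.
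\end{proof}

We now return to decreasing steps. The range of $\theta$ below always contains the interval $(\frac12,1)$ considered in \cite{RS1}.

\begin{theorem}\label{thm:decr}
Let $\gamma_t=t^{-\theta}$ with $\max\{\frac13,\frac{s_*}{1+s_*}\}<\theta<1$, and let $\delta\in(0,1)$. There is a constant $C_\delta$, depending only on $\delta$ and the parameters, with the following properties.
\begin{enumerate}[(i)]
\item With probability at least $1-\delta$, $\sup_t\|e_t\|\le2\|e_1\|+C_\delta M$.
\item Under \eqref{eq:source}, for each $t$, with probability at least $1-\delta$,
\[
\|w_{t+1}-w^\star\|^2\le Ct^{-2r(1-\theta)}+C_\delta v_t .
\]
\end{enumerate}
Here $v_t\lesssim t^{-(1-s)(1-\theta)}L(t^{\theta-1})$ if $\theta>\frac12$, and $v_t\lesssim t^{-\theta}N(t^{\theta-1})+t^{1-3\theta}$ if $\theta<\frac12$.
\end{theorem}

\begin{proof}
Consider the block of times $[2^i,2^{i+1})$, with $T=2^i$ and $\gamma=T^{-\theta}$. By the restriction on $\theta$, condition \eqref{eq:cond} holds for some $\varepsilon>0$ and all large $i$. Choose $i_0$ so that it holds for $i\ge i_0$ and
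\[
\sum_{i\ge i_0}\delta_{2^i}\le\delta,\qquad\sum_{i\ge i_0}2^{-i\varepsilon/4}\le\tfrac18 .
\]
This choice does not depend on $R$. Put $t_0=2^{i_0}$, $R=2(\|e_1\|+Mt_0)$ and $u_1=e_1$. Since $\|e_{j+1}\|\le\|e_j\|+M$, we have $\|e_j\|\le R/2$ for $j\le t_0$.

By stationarity, Proposition~\ref{prop:block} applies to each block $i\ge i_0$, with starting point $u_{2^i}$. In the sum
\[
U_t=\sum_{j=t_0}^t\gamma_j\Pi_j^t\zeta_j(z_j),
\]
the terms from one block form a contraction applied to one of the sums controlled by that proposition. So with probability at least $1-\delta$ we have $\|U_t\|\le\frac18$ for all $t\ge t_0$. On this event, if $\|e_j\|\le R$ for $j\le t$, then \eqref{eq:rec} gives $\|e_{t+1}\|\le\|e_{t_0}\|+4R\|U_t\|\le R$. Induction proves (i).

For (ii), note that $\lambda_t\asymp t^{\theta-1}$, and that $\Sigma_t$ has order $1$, $\log(2t)$ or $t^{1-2\theta}$ when $\theta$ is above, equal to or below $\frac12$. This gives the stated bounds on $v_t$ and shows that $v_t$ is bounded. Also $\Gamma_j\le j\gamma_j/(1-\theta)$ and $\theta(1+k_*)>1$, so Proposition~\ref{prop:VD} applies. Combine it with (i) and Theorem~\ref{thm:main}(i), each at level $\delta/2$, and with $\|\Pi_0^te_1\|\lesssim\Gamma_t^{-r}$.
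\end{proof}

\begin{remark}
The estimate \eqref{eq:sc} uses only $\hat A\ge\alpha I$. Together with Theorem~\ref{thm:decr}(i) for $s=1$, it shows that the rate $O(t^{-\theta/2})$ in probability, for $\theta\in(\frac12,1)$, persists when only the mean loss is strongly convex. No capacity condition is needed for this.
\end{remark}

\section{Sharpness of the learning rates}\label{sec:lower}
Fix one of (M1)--(M3) and all the parameters, with $s<1$, $K\ge2$ and $M\ge2$. Let $\mathcal P$ be the class of least squares problems \eqref{eq:ls}, in any finite dimension and with $w_1=0$, that satisfy Assumptions~\ref{A1}, \ref{A2}, \ref{A3}, \ref{A4} and \eqref{eq:source}. Parts (i) and (ii) below concern the algorithm. Part (iii) is a standard application of Assouad's method \cite{Ts} and serves as the benchmark.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following hold for all large $T$. In each case, the inequality holds with probability at least $c$ for some problem in $\mathcal P$.
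\begin{enumerate}[(i)]
\item For every constant step size satisfying \eqref{eq:cond},
\[
\|w_{T+1}-w^\star\|^2\ge c\Big((\gamma T)^{-2r}+\gamma N\Big(\frac1{\gamma T}\Big)+\gamma^3T\Big).
\]
\item If $r+s_*<\frac12$, then for every constant step size $\gamma\in(0,1]$,
\[
\|w_{T+1}-w^\star\|^2\ge c\,T^{-4r/(2r+3)}.
\]
\item For every estimator $\hat w$ based on $z_1,\dots,z_T$, $\|\hat w-w^\star\|^2\ge c\,\mathcal R_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) it suffices to realize each of the three terms separately. In Steps 1, 3 and 4 we put $\lambda=1/(\gamma T)\le1$.

\emph{Step 1: the initial error.}
Take $W=\mathbb R$, $x=\sqrt{\lambda/2}$, $w^\star=(\lambda/2)^r$ and $y=xw^\star$. The error is $(1-\frac1{2T})^Tw^\star\ge w^\star/2$, and it is larger for smaller steps. This gives the first term. If $\lambda$ exceeds a fixed constant, that term dominates the other two. So in Step 3 we may assume that $\lambda$ is small.

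\emph{Step 2: a family of problems.}
For small $\lambda$, take the chain of Section~\ref{sec:ex} with $d=\lfloor\lambda^{-s}\rfloor$ and $q=d\lambda\asymp\lambda^{1-s}$. Under (M1), (M2) and (M3), respectively, choose
\[
m=1,\qquad m=\Big\lfloor\frac{\log(1/q)}{2c_0}\Big\rfloor,\qquad m=\lfloor(2q)^{-1/k}\rfloor .
\]
Then $dm\asymp N(\lambda)$. The first choice gives independent samples. For the second, \eqref{eq:runs} and $1+\lfloor n/m\rfloor\ge\frac12+\frac n{2m}$ give $\beta_n\le2\sqrt q\,e^{-c_0n}$. For the third, put $i=\lfloor n/m\rfloor$. Then $n\le m2^i$, so $n^k\beta_n\le2qm^k(2^kq)^i\le1$ for small $q$. Thus Assumption~\ref{A3} holds.

Let $W=\mathbb R^d$. At state $0$ put $(x,y)=(0,0)$. At state $(i,y,a)$ let $x$ be the $i$th unit vector and let $y$ be the response. Then $w^\star$ minimizes the mean loss, the residuals are at most $2$, and $\hat A=(\lambda/Q)I$. The effective dimension at level $\mu$ is at most $d(\lambda/\mu)^s\le\mu^{-s}$. The source condition holds if $\|w^\star\|\le(\lambda/2)^r$.

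\emph{Step 3: the variance.}
Take this problem with $w^\star=0$, and let $\nu=1/(\gamma m)$. By \eqref{eq:cond}, $\nu\gtrsim T^\varepsilon$. The draws made after time $1$ are independent, and each starts a run of type $i$ with probability $\nu/T$. By Chebyshev's inequality, for each $i$ the following holds with probability $1-O(1/\nu)$: at least $\nu/4$ of the first $\lfloor T/2\rfloor$ draws, and at most $2\nu$ of the first $T$ draws, have type $i$.

With probability at least $1-4q$, the chain spends at least $3T/4$ of the first $T$ times at $0$. In that case the runs from the first $\lfloor T/2\rfloor$ draws are complete by time $T$. Apply Markov's inequality to the number of exceptional types. We find that, with probability at least $\frac12$, at least $d/2$ types are each visited at least $m\nu/4=1/(4\gamma)$ times, in at most $3\nu$ runs.

Condition on the positions and types of the runs, and suppose that this event holds. A visit to type $i$ updates the $i$th coordinate by $w^{(i)}\mapsto(1-\gamma)w^{(i)}+\gamma y$. For each of those $d/2$ types, $w_{T+1}^{(i)}$ is therefore a weighted sum of at most $3\nu$ independent symmetric signs, with weights summing to at least $1-e^{-1/4}$. Its variance is $\gtrsim1/\nu$. So the conditional mean of $\|w_{T+1}\|^2$ is $\gtrsim d/\nu\asymp\gamma N(\lambda)$.

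A sum $X$ of fixed vectors with independent symmetric signs satisfies $\E\|X\|^4\le3(\E\|X\|^2)^2$. By the Paley--Zygmund inequality, $\|w_{T+1}\|^2\gtrsim\gamma N(\lambda)$ with probability at least $\frac1{24}$.

\emph{Step 4: the drift.}
If $\gamma^2T$ is at most a constant, then $\gamma^3T\lesssim\gamma N(\lambda)$. So suppose that $\gamma^2T$ is large. Let $\xi_1,\xi_2,\dots$ be independent symmetric signs, let $z_t=(\xi_t,\xi_{t+1})$, and set
\[
x_t=(1,\sqrt\lambda\,\xi_t)/\sqrt2,\qquad y_t=\xi_{t+1}/\sqrt2 .
\]
Then $\phi_1=\frac12$ and $\phi_n=0$ for $n\ge2$. Also $w^\star=0$ and the dimension is two, so the problem is in $\mathcal P$. With $\tilde\gamma=\gamma/2$ and $w_t=(a_t,b_t)$, the iteration reads
\begin{align*}
a_{t+1}&=(1-\tilde\gamma)a_t+\tilde\gamma(\xi_{t+1}-\sqrt\lambda\,\xi_tb_t),\\
b_{t+1}&=(1-\tilde\gamma\lambda)b_t+\tilde\gamma\sqrt\lambda\,\xi_t(\xi_{t+1}-a_t).
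\end{align*}
Since $\tilde\gamma\lambda=1/(2T)$, induction gives $|a_t|\le3$ and $\sqrt\lambda|b_t|\le2(t-1)/T$ for $t\le T+1$. For $t\ge2$, the variable $a_t-\tilde\gamma\xi_t$ is a function of $\xi_1,\dots,\xi_{t-1}$, and
\[
\xi_t(\xi_{t+1}-a_t)=-\tilde\gamma+\xi_t\xi_{t+1}-\xi_t(a_t-\tilde\gamma\xi_t).
\]
Each of the last two terms is a martingale difference sequence, bounded by $1$ and $4$ respectively. Now
\[
\frac{b_{T+1}}{\tilde\gamma\sqrt\lambda}=\sum_{t=1}^T(1-\tilde\gamma\lambda)^{T-t}\xi_t(\xi_{t+1}-a_t),
\]
and the weights lie in $[\frac12,1]$. This sum has mean at most $-\tilde\gamma(T-1)/2$ and standard deviation at most $5\sqrt T$. As $\gamma^2T$ is large, Chebyshev's inequality gives $b_{T+1}^2\gtrsim\gamma^4\lambda T^2=\gamma^3T$ with probability at least $\frac12$. This proves (i).

\emph{Step 5: proof of (ii).}
The examples of Steps 1 and 4 do not use the bound on $v$ in \eqref{eq:cond}. Let $\gamma_0=T^{-(2r+1)/(2r+3)}$. For $\gamma\le\gamma_0$, use the example of Step 1 built for $\gamma_0$. For $\gamma>\gamma_0$, use Step 4, which applies because $r<\frac12$ implies $\gamma_0^2T\to\infty$. Both $(\gamma_0T)^{-2r}$ and $\gamma_0^3T$ equal $T^{-4r/(2r+3)}$.

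\emph{Step 6: proof of (iii).}
Use Step 2 with $\lambda=\lambda_*$ and $w^\star\in\{-b,b\}^d$, where $b^2=c_1\lambda^{2r}/d$ and $c_1\le4^{-r-1}$. All these problems lie in $\mathcal P$. The law of the positions and types of the runs does not depend on $w^\star$. Given them, the labels are independent, with mean $w_i^\star$ for type $i$.

The expected number of runs of type $i$ that meet $[1,T]$ is at most $\lambda+T\lambda/m\le2T\lambda/m$. Here $m\le T$ for large $T$, because $m\lesssim N(\lambda)=T\lambda^{2r+1}$. If two parameters differ in one coordinate, the Kullback--Leibler divergence between the laws of $(z_1,\dots,z_T)$ is thus at most
\[
\frac{2T\lambda}m\,b\log\frac{1+b}{1-b}\le\frac{8c_1T\lambda^{2r+1}}{dm}\lesssim c_1 .
\]
For small $c_1$, Pinsker's inequality bounds the total variation distance by $\frac12$. Under the uniform prior on $w^\star$, each coordinate of $\hat w$ therefore has the wrong sign with probability at least $\frac14$, where zero counts as positive. The number of wrong signs is at most $d$ and has mean at least $d/4$. So it is at least $d/8$ with probability at least $\frac17$, and then $\|\hat w-w^\star\|^2\ge db^2/8=c_1\mathcal R_T/8$. The same bound holds for at least one value of $w^\star$.
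\end{proof}

\section{Conclusion}
Strong convexity is not needed for Markov chain gradient descent to converge at a polynomial rate in the norm of $W$. For constant steps satisfying \eqref{eq:cond}, the worst-case squared error has the order \eqref{eq:three}. When $r+s_*\ge\frac12$, one pass through the data attains the minimax rate \eqref{eq:RT}, with no averaging, projection, regularization or discarding of samples. When $r+s_*<\frac12$, the best constant step gives the strictly slower rate $T^{-4r/(2r+3)}$.

Our lower bounds are at a fixed confidence level, and we do not claim that the dependence on $\delta$ is optimal. We also do not prove a matching lower bound for every decreasing schedule in Theorem~\ref{thm:decr}. Sharp rates for nonsummable mixing coefficients are not addressed here.

\appendix
\section{Some elementary inequalities}\label{app}
\begin{lemma}\label{lem:sums}
Let $1\ge\gamma_1\ge\dots\ge\gamma_t>0$, $\Gamma_j=\sum_{i\le j}\gamma_i$ and $\Sigma_t=\sum_{j\le t}\gamma_j^2$.
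\begin{enumerate}[(a)]
\item If $f\ge0$ is nonincreasing, then
\[
\sum_{l\le j}\gamma_lf(j-l)\le\frac{\Gamma_j}{j}\sum_{n\ge0}f(n).
\]
\item If $0\le b<1$, then
\[
\sum_{j\le t}\gamma_j^2(1+\Gamma_t-\Gamma_j)^{-b}\le\frac{2}{1-b}\,(1+\Gamma_t)^{-b}\,\Sigma_t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Chebyshev's sum inequality, since $\gamma_l$ and $f(j-l)$ are oppositely ordered in $l$. For (b), the same inequality with weights $\gamma_j/\Gamma_t$ bounds the left side by
\[
\frac{\Sigma_t}{\Gamma_t}\sum_{j\le t}\gamma_j(1+\Gamma_t-\Gamma_j)^{-b}
\le\frac{2\Sigma_t}{\Gamma_t}\int_0^{\Gamma_t}(1+x)^{-b}\,dx,
\]
where we used $\gamma_j\le1$. The integral is at most $\Gamma_t(1+\Gamma_t)^{-b}/(1-b)$.
\end{proof}

\end{document}
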